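# On Robbins–Monro Processes without a Sign Condition: Nearly Banded and Linear Regression Functions in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper we show that, in an infinite-dimensional Hilbert space, one sequence of gains fixed in advance makes the Robbins–Monro (RM) process converge for large classes of regression functions which satisfy no condition of sign, monotonicity or stability.

Let $H$ be a real separable Hilbert space and let $M:H\to H$ have a root $\theta$. The RM process [13] is

$$X_{n+1}=X_n-G_n\{M(X_n)+\xi_n\},\qquad n=1,2,\dots. \tag{1.1}$$

Here $X_1$ is constant and the gains $G_n$ are nonrandom bounded linear operators. The error $\xi_n$ is $\mathcal F_{n+1}$-measurable for a filtration $\{\mathcal F_n\}$ and, for some constant $\sigma$,

$$E[\xi_n|\mathcal F_n]=0,\qquad E[\|\xi_n\|^2|\mathcal F_n]\le\sigma^2(1+\|X_n\|^2). \tag{1.2}$$

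Watanabe [18] extends lemmas of Derman and Sacks [4] and Venter [16]. His results contain the following three statements.

**Theorem A.** *Let $G_n=a_nI$, where $a_n\ge0$, $a_n\to0$ and $\sum a_n=\infty$. Let $M$ be measurable and of linear growth, and suppose*

$$\inf_{\|x\|>\varepsilon}\frac{\langle x,M(x)\rangle}{1+\|x\|^2}>0\qquad\text{for each }\varepsilon>0. \tag{1.3}$$

*Then $E\|X_n\|^2\to0$.*

**Lemma B.** *If $\sum v_n$ converges and $\sum v_n^2<\infty$, then $\prod_{i\ge n}(1+v_i)\to1$.*

**Lemma C.** *Let $\{a_n\}$ be as in Theorem A. If $x_n\ge0$ and $x_{n+1}\le(1-a_n+o(a_n))x_n+o(a_n)$, then $x_n\to0$.*

Condition (1.3) tells the experimenter in which direction to move, and later work keeps a hypothesis of this kind. It is a spectral condition in Walk and Zsidó [17], a contraction condition in Karandikar and Rao [7], and stability of a limiting differential equation in Liu, Chen and Zhang [9]. In finite dimension some such hypothesis is unavoidable, since no gains serve both $M(x)=x$ and $M(x)=-x$ under Gaussian errors (Theorem 4(ii)).

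For $\dim H=\infty$ we prove the following.

1. One gain sequence gives $X_n\to\theta$ a.s. for every $M$ which has bounded continuous derivatives of orders 1 to 5, a uniformly invertible derivative, and a nearly banded Jacobian matrix in a fixed basis. None of the bounds need be known (Theorem 1).
2. For each $c>0$, one gain sequence gives a.s. and mean square convergence for every $M(x)=A(x-\theta)$ with $A$ bounded and $\|Ax\|\ge c\|x\|$. Nothing else is assumed about $A$ (Theorem 2).
3. We determine exactly which classes of invertible operators can be solved by one sequence of compact gains (Theorem 3).
4. No gains, compact or not, solve all invertible operators. Thus neither the band condition in 1 nor the known constant in 2 can simply be omitted (Theorem 4(i)).

Each of our gains reads one coordinate of the observation and changes one coordinate of $X_n$. They satisfy

$$\sum_{n=1}^\infty G_n=0\ \text{ in operator norm},\qquad\sum_{n=1}^\infty\|G_n\|^2<\infty. \tag{1.4}$$

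These are operator versions of the hypotheses of Lemma B. So perturbations which are negligible on the line can produce convergence by themselves in infinite dimension. We know of no earlier convergence theorem for (1.1)–(1.2) with prescribed gains which covers both $M$ and $-M$.

The closest earlier work is the following. In finite dimension, Ruppert [14] avoids monotonicity by estimating the Jacobian and descending $\|M\|^2$; his procedure is not of the form (1.1). Shugart and Altschuler [15] show that prescribed steps of both signs imitate descent on $\|M\|^2$ in min-max problems without noise.

Stabilization by oscillation, and the trace obstruction to it, are known in control theory [11], [3]. Halmos [6] showed that commutators meet no such obstruction in infinite dimension. From Li and Khaneja [8] and Agrachev, Baryshnikov and Sarychev [1] we take the idea of steering a family of systems by Lie brackets and polynomial approximation. Ben-Artzi et al. [2] study what can be computed from finitely many entries of an infinite matrix. Our band condition is a form of their bounded dispersion, and Theorem 4(i) parallels their impossibility result for linear systems.

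## 2. Fundamental lemmas

Except in Theorem 4(ii), $H$ has an infinite orthonormal basis $\{e_j\}$. Let $P_N$ be the orthogonal projection onto $H_N=\operatorname{span}(e_1,\dots,e_N)$. Operators on $H_N$ are extended by zero to $H$. Put $E_{ij}x=\langle x,e_j\rangle e_i$, and call a real multiple of some $E_{ij}$ *elementary*. Let $\mathcal M(K,p)$ be the set of $C^p$ maps $M:H\to H$ with $\|M(0)\|\le K$ and $\sup_x\|D^iM(x)\|\le K$ for $1\le i\le p$.

A *word* is a finite sequence $w=(\Gamma_1,\dots,\Gamma_J)$ of elementary operators with sum zero. Put $|w|=\max_i\|\Gamma_1+\dots+\Gamma_i\|$. The *path* of $w$ from $x$ is the solution of

$$\dot x(t)=-\Gamma_iM(x(t))\quad(i-1\le t\le i,\ \ 1\le i\le J),\qquad x(0)=x,$$

and $w(x)$ denotes its end point. If $M(x)=A(x-\theta)$, then $x(t)-\theta=U_w(t,A)(x-\theta)$ for a linear operator $U_w(t,A)$.

For vector fields put $[F,F']=DF'\cdot F-DF\cdot F'$. A *bracket polynomial of degree $p$* is a finite real linear combination $Z$ of formal iterated brackets, of lengths $2$ to $p$, of the fields $E_{ij}M$. Its value for a given $M$ is written $Z^M$.

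The first two lemmas are uniform versions of standard facts; for the first see [10].

**Lemma 1.** *Let $Z$ be a bracket polynomial of degree $p$ and let $K,\rho>0$. There are words $w_h$ $(0<h\le1)$ and a constant $C$ with $|w_h|\le Ch^{1/p}$ and the following property. For $M\in\mathcal M(K,p+1)$ and $\|x\|\le\rho$, the path of $w_h$ stays within $Ch^{1/p}$ of $x$, and*

$$\|w_h(x)-x-hZ^M(x)\|\le Ch^{1+1/p}.$$

To *use $w$ with resolution $q$* from time $n_0$ means to take as the next $Jq$ gains $\Gamma_1/q$ ($q$ times), then $\Gamma_2/q$ ($q$ times), and so on. These gains have sum zero, and their partial sums have norm at most $|w|$.

**Lemma 2.** *For each word $w$ and each $K$ there is a constant $C$ such that the following holds for all $q$. Let $w$ be used with resolution $q$ from time $n_0$, let $M\in\mathcal M(K,1)$ and $\sigma\le K$, and let $x(t)$ be the path from $X_{n_0}$. Then $\sum_{i<Jq}\|G_{n_0+i}\|^2\le C/q$ and*

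$$E\max_{i\le Jq}\|X_{n_0+i}-x(i/q)\|^2\le\frac Cq\,(1+E\|X_{n_0}\|^2).$$

The next lemma produces a truncated gradient of $\|M\|^2/2$ from brackets.

**Lemma 3.** *Let $m,N\ge1$, $l(s)=8^sm$ and $Q_s=P_{2l(s)}-P_{l(s)/4}$. Put*

$$\kappa(x)=\frac1N\sum_{s=1}^N\|Q_sDM(x)e_{l(s)}\|^2. \tag{2.1}$$

*There is a bracket polynomial $Z$ of degree 4, depending only on $m$ and $N$, such that for $M\in\mathcal M(K,5)$ and $\|x\|\le\rho$,*

$$\|Z^M(x)+\kappa(x)P_mDM(x)^*P_{2m}M(x)\|\le C(K,\rho,m)\,N^{-1/2}.$$

For linear $M$, words can follow quite general paths of determinant one.

**Lemma 4.** *Let $R(t,T)$ be an operator on $H_N$ which depends continuously on $t\in[0,1]$ and on an operator $T$ on $H_N$. Suppose that*

(i) *$R(t,T)=0$ for all $t$ and all $T$ in a neighbourhood of $0$,*

(ii) *$\det_{H_N}(I-R(t,T)T)=1$ for all $t$ and $T$.*

*Put $W(t,A)=I-R(t,P_NAP_N)A$ and let $K,\eta>0$. Then $W(t,A)$ and its inverse are bounded uniformly in $t$ and $\|A\|\le K$. Moreover there is a word $w$ with $|w|\le\eta$ such that for each $s\in[0,J]$ there is $t\in[0,1]$, with $t=1$ if $s=J$, for which*

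$$\sup_{\|A\|\le K}\|U_w(s,A)-W(t,A)W(0,A)^{-1}\|\le\eta .$$

We now give a path of this kind which tends strongly to zero. Put $P_0=0$ and define $P_t$ for real $t\ge0$ by linear interpolation. Let $\Delta e_j=2^{-j}e_j$. For $c>0$ put

$$\chi(s)=\min\{1,(2s/c^2-1)^+\},\qquad\psi(s)=1/\max\{s,c^2/2\}.$$

For a bounded operator $A$ put

$$T=P_tAP_t,\qquad S=T^*T,\qquad V=\chi(S),\qquad L=\operatorname{tr}(V^2)\,V\Delta V-\operatorname{tr}(V\Delta V)\,V^2,$$

$$R_c(t,A)=P_t(I-e^{-L})\psi(S)T^*P_t. \tag{2.2}$$

**Lemma 5.** (i) *For $N-1\le t\le N$, $R_c(t,A)$ is an operator on $H_N$ and a continuous function of $(c,t,P_NAP_N)$. It vanishes if $\|P_NAP_N\|\le c/2$, and $\det_{H_N}(I-R_c(t,A)A)=1$.*

(ii) *$\|R_c(t,A)\|\le3/c$.*

(iii) *If $\|Ax\|\ge c\|x\|$ for all $x$, then $R_c(t,A)A\to I$ strongly as $t\to\infty$.*

**Remark 1.** The motions in Lemmas 3 and 5 preserve volume in finite-dimensional sections. They contract the first coordinates and spread the compensating expansion over very many others. This is the only place where the constructions need infinite dimension.

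## 3. Proof of Lemmas

**Proof of Lemma 1.** To a formal bracket $B$ of length $r$ and to $s\in\mathbb R^r$ we attach a finite sequence $c_B(s)$ of elementary operators. For $B=E_{ij}M$ it is the single term $-sE_{ij}$. For $B=[B',B'']$ and $s=(s',s'')$ it consists of $c'=c_{B'}(s')$, then $c''=c_{B''}(s'')$, then the reverse of $c'$, then the reverse of $c''$. The reverse of a sequence has the opposite order and opposite signs, so it acts as the inverse map. For $r\ge2$, $c_B(s)$ is a word.

The end point $c_B(s,x)$ is of class $C^{p+1}$ in $(s,x)$. By the variational equations its derivatives are bounded on bounded sets, uniformly over $\mathcal M(K,p+1)$. By induction it equals $x$ whenever some $s_i=0$. Integrating the mixed derivative, we get

$$c_B(s,x)=x+s_1\cdots s_r\{\widetilde B(x)+O(|s|)\},\qquad\widetilde B(x)=\partial_{s_1}\cdots\partial_{s_r}c_B(0,x).$$

We show by induction that $\widetilde B=B^M$. Differentiate $(c'')^{-1}\circ(c')^{-1}\circ c''\circ c'$ once in each component of $s'$ at $s'=0$. Derivatives of $c'$ or $(c')^{-1}$ in a nonempty proper subset of these components vanish there, so the result is

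$$B'^M(x)-Dc''(x)^{-1}B'^M(c''(x)).$$

Differentiating in the same way in $s''$ gives $DB''^M\cdot B'^M-DB'^M\cdot B''^M$, as required.

For $Z=\sum_B\gamma_BB$, choose $s$ for each $B$ with $s_1\cdots s_r=\gamma_Bh$ and $|s_i|=|\gamma_Bh|^{1/r}$, and concatenate the words $c_B(s)$. The number of terms is fixed and each has norm $O(h^{1/p})$. Each $c_B$ moves its starting point by $O(h)$, and the fields $B^M$ are uniformly Lipschitz on bounded sets. The assertions follow. ∎

**Proof of Lemma 2.** Let $C$ denote constants depending only on $w$ and $K$. Each gain has norm at most $C/q$, which gives the first assertion. Put $x_i=x(i/q)$, $d_i=X_{n_0+i}-x_i$ and $u=1+E\|X_{n_0}\|^2$. By Gronwall's inequality $\|x(t)\|\le C(1+\|X_{n_0}\|)$. Hence

$$d_{i+1}=d_i-G_{n_0+i}\{M(x_i+d_i)-M(x_i)\}-G_{n_0+i}\xi_{n_0+i}+r_i,\qquad\|r_i\|\le Cq^{-2}(1+\|X_{n_0}\|).$$

Sum over $i$ and put $u_i=E\max_{j\le i}\|d_j\|^2$. By Doob's inequality and (1.2), the martingale part contributes at most $Cq^{-2}\sum_{j<i}(u+u_j)$ to $u_i$. Applying Schwarz's inequality to the other parts, we obtain

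$$u_i\le\frac Cq\Big(u+\sum_{j<i}u_j\Big),\qquad i\le Jq.$$

Therefore $u_{Jq}\le Ce^{CJ}u/q$. ∎

**Proof of Lemma 3.** Write $M_a=\langle M,e_a\rangle$, and let $\partial_j$ be the derivative in the direction $e_j$. Put $f_0=\frac12\|P_{2m}M\|^2$ and $f_s=\frac12\|Q_sM\|^2$.

Fix $j\le m$ and $l=l(s)$, and write $\nabla^\perp f=(\partial_jf)e_l-(\partial_lf)e_j$. Direct calculation gives

$$[E_{ja}M,E_{la}M]=\nabla^\perp(\tfrac12M_a^2),\qquad[\nabla^\perp f,\nabla^\perp g]=\nabla^\perp(\partial_jf\,\partial_lg-\partial_lf\,\partial_jg).$$

Hence, with $g_{js}=\partial_jf_0\,\partial_lf_s-\partial_lf_0\,\partial_jf_s$, the field $\nabla^\perp g_{js}$ is a finite sum of brackets of length 4. We take

$$Z^M=\frac1N\sum_{s=1}^N\sum_{j=1}^m\big\{(\partial_jg_{js})\,e_{l(s)}-(\partial_{l(s)}g_{js})\,e_j\big\}. \tag{3.1}$$

Let $C$ denote constants depending only on $K$, $\rho$ and $m$. For $\|x\|\le\rho$, the first two derivatives of $f_0$ and $f_s$ have norm at most $C$. The vectors $e_{l(s)}$ are orthonormal, so the first terms in (3.1) add up to a vector of norm at most $CN^{-1/2}$.

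For the second terms we have

$$\partial_lg_{js}=\partial_jf_0\,\partial_l^2f_s+\partial_j\partial_lf_0\,\partial_lf_s-\partial_l^2f_0\,\partial_jf_s-\partial_lf_0\,\partial_j\partial_lf_s .$$

Here $\|\nabla f_s\|\le K\|Q_sM\|$ and $\partial_l^2f_s=\|Q_s\partial_lM\|^2+\langle Q_sM,\partial_l^2M\rangle$. Consequently

$$\big|\partial_lg_{js}-\partial_jf_0\,\|Q_s\partial_lM\|^2\big|\le C\beta_s,\qquad\beta_s=\|Q_sM\|+|\partial_{l(s)}f_0|.$$

The projections $Q_s$ are mutually orthogonal, so Bessel's inequality gives $\sum_s\beta_s^2\le C$. Thus $N^{-1}\sum_s\beta_s\le CN^{-1/2}$. Since $\nabla f_0=DM^*P_{2m}M$, the lemma follows. ∎

**Proof of Lemma 4.** Consider the functions $F_{ij}(A)=E_{ij}A$ and $\tau_{ij}(A)=\langle Ae_i,e_j\rangle=\operatorname{tr}F_{ij}(A)$ for $i,j\le N$. They satisfy

$$F_{ij}F_{kl}=\tau_{kj}F_{il}. \tag{3.2}$$

Let $\mathfrak g$ be the real linear span of the iterated operator commutators of the $F_{ij}$ of length at least 2. For $M(x)=Ax$, every element of $\mathfrak g$ is the value of a bracket polynomial.

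**Lemma 3.1.** *Let $Q(T)$ be an operator on $H_N$, continuous in $T$ and zero near $T=0$, with $\operatorname{tr}(Q(T)T)=0$. Then $A\mapsto Q(P_NAP_N)A$ is a limit of elements of $\mathfrak g$, uniformly on $\|A\|\le K$.*

*Proof.* Take any indices $i_1,i_2,i_3,j_1,j_2,j_3\le N$, not necessarily distinct, and abbreviate $F_{i_aj_b}$ and $\tau_{i_aj_b}$ to $F_{ab}$ and $\tau_{ab}$. Put

$$g_0=\tau_{33}(\tau_{22}F_{11}-\tau_{11}F_{22}),\quad g_1=\tau_{12}(\tau_{31}F_{23}-\tau_{23}F_{31}),\quad g_2=\tau_{21}(\tau_{13}F_{32}-\tau_{32}F_{13}).$$

Expanding the operator commutators by (3.2) gives

$$[[F_{11},F_{22}],F_{33}]=-g_1-g_2,\quad[[F_{23},F_{31}],F_{12}]=-g_0-g_2,\quad[[F_{32},F_{13}],F_{21}]=-g_0-g_1.$$

Hence $g_0=\tau_{33}[F_{12},F_{21}]$ belongs to $\mathfrak g$. The indices were arbitrary, so any $\tau_{ij}$ times any commutator of length 2 belongs to $\mathfrak g$. In a longer commutator the scalar factor can be moved to an innermost one. Therefore $\mathfrak g$ is closed under multiplication by polynomials in the $\tau_{ij}$.

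Now let $\alpha=(i,j)$ and $\beta=(k,l)$ range over all pairs of indices at most $N$. By (3.2), $\tau_\beta F_\alpha-\tau_\alpha F_\beta=[F_{il},F_{kj}]\in\mathfrak g$. Write $Q=\sum Q_\alpha E_\alpha$ and $|\tau|^2=\sum\tau_\beta^2$. Since $\sum Q_\alpha\tau_\alpha=0$,

$$QA=\sum_{\alpha,\beta}\frac{Q_\alpha\tau_\beta}{|\tau|^2}\,(\tau_\beta F_\alpha-\tau_\alpha F_\beta).$$

The coefficients are continuous in $\tau$, because $Q$ vanishes near $0$. The Weierstrass theorem completes the proof. ∎

We return to Lemma 4. Write $T=P_NAP_N$, $R=R(t,T)$ and $R'=R(t',T)$. Multiplication shows that

$$W(t,A)^{-1}=I+(I-RT)^{-1}RA.$$

This gives the uniform bounds by compactness. It also gives

$$W(t',A)W(t,A)^{-1}=I-\widetilde RA,\qquad\widetilde R=(R'-R)\{I+T(I-RT)^{-1}R\}.$$

Restricting to $H_N$, we see that $\det(I-\widetilde RT)=1$. If $|t'-t|$ is small, then $\widetilde R$ is uniformly small for $\|T\|\le K$, and

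$$\log(I-\widetilde RA)=QA,\qquad Q=-\sum_{n\ge1}\frac1n(\widetilde RT)^{n-1}\widetilde R.$$

Here $\operatorname{tr}(QT)=\log\det(I-\widetilde RT)=0$, and $Q$ vanishes near $T=0$. The proof of Lemma 3.1 uses $Q$ only on $\|T\|\le K$, so that lemma applies.

Take a fine partition $0=t_0<\dots<t_r=1$ and write $W(t_i,A)W(t_{i-1},A)^{-1}=e^{Z_i(A)}$ in this way. The curves

$$e^{sZ_i(A)}W(t_{i-1},A)W(0,A)^{-1},\qquad0\le s\le1,$$

join up and end at $W(1,A)W(0,A)^{-1}$. For a fine enough partition, each stays within $\eta/2$ of its initial point.

Approximate $Z_i$ uniformly by $Z_i'\in\mathfrak g$, and apply Lemma 1 to $Z_i'$ with $M(x)=Ax$ and $\rho=1$. The word $w_{1/\nu}$ acts as $I+\nu^{-1}Z_i'(A)+o(\nu^{-1})$, its intermediate operators are $I+o(1)$, and $|w_{1/\nu}|\to0$. So its $\nu$-fold repetition follows $e^{sZ_i'(A)}$, $0\le s\le1$, with an error tending to zero uniformly in $\|A\|\le K$. With sufficiently good approximations, the concatenation over $i$ is the required word. ∎

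**Proof of Lemma 5.** (i) Continuity follows from that of the functional calculus for symmetric matrices. If $\|P_NAP_N\|\le c/2$, then $V=0$, so $L=0$ and $R_c=0$.

Since $\chi(s)\psi(s)s=\chi(s)$, we have $L\psi(S)S=L$ and hence $(I-e^{-L})\psi(S)S=I-e^{-L}$. Thus

$$(I-R_c(t,A)A)P_t=P_te^{-L}.$$

For $N-1<t\le N$ the operator $P_t$ is invertible on $H_N$, and the determinant equals $e^{-\operatorname{tr}L}=1$. The case $t=N-1$ follows by continuity.

(ii) We have $0\le V\le I$ and $\operatorname{tr}(V\Delta V)\le\operatorname{tr}\Delta=1$. Hence

$$L\ge\operatorname{tr}(V^2)\,V\Delta V-I\ge-I, \tag{3.3}$$

and $\|I-e^{-L}\|\le2$. Also $\|\psi(S)T^*\|\le\sup_s\psi(s)\sqrt s=\sqrt2/c$.

(iii) As $t\to\infty$, $T\to A$ and $T^*\to A^*$ strongly and boundedly. So $f(S)\to f(A^*A)$ strongly for every continuous $f$. Since $A^*A\ge c^2I$, we obtain $V\to I$ and $\psi(S)T^*P_tA\to I$ strongly. In particular $\operatorname{tr}(V^2)=\sum_j\|Ve_j\|^2\to\infty$.

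It remains to show that $e^{-L}\to0$ strongly. We have $e^{-2s}\le e^2/(s+2)$ for $s\ge-1$. Given $\lambda>0$, (3.3) therefore gives, for large $t$,

$$e^{-2L}\le e^2(L+2I)^{-1}\le e^2(I+\lambda V\Delta V)^{-1}.$$

Hence $\limsup_t\|e^{-L}x\|^2\le e^2\langle(I+\lambda\Delta)^{-1}x,x\rangle$. The right side tends to zero as $\lambda\to\infty$. ∎

## 4. Applications to the RM process

We first treat nonlinear regression functions under the following assumptions.

**A1.** $M$ is of class $C^5$, and its derivatives of orders 1 to 5 are bounded on $H$.

**A2.** $DM(x)$ is invertible for every $x$, and $\sup_x\|DM(x)^{-1}\|<\infty$.

**A3.** The Jacobian matrix is *nearly banded*: as $N\to\infty$,

$$\delta_N=\sup_x\big\{\|(I-P_{2N})DM(x)P_N\|+\|P_NDM(x)(I-P_{2N})\|\big\}\to0.$$

By the Hadamard–Lévy theorem (see [12]), a $C^1$ map satisfying A2 is a diffeomorphism of $H$ onto $H$. So $M$ has a unique root $\theta$, and $M^{-1}$ is Lipschitz.

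**Theorem 1.** *There is a sequence of elementary gains satisfying (1.4), depending only on the basis, such that $X_n\to\theta$ a.s. for every $M$ satisfying A1 to A3, every $X_1$, and all errors satisfying (1.2).*

*Proof.* We choose the gains in blocks $n_k\le n<n_{k+1}$, with $n_1=1$. Say that a problem has *order $k$* if $M\in\mathcal M(k,5)$, $\sigma\le k$ and $\|X_1\|\le k$.

Suppose that the gains before $n_k$ have been chosen. By (1.1) and (1.2) there is $B_k$ such that $1+E\|X_{n_k}\|^2\le B_k$ for all problems of order $k$. Put $\rho_k=2^kB_k^{1/2}$. Choose a multiple $m\ge4k$ of 4 such that all earlier gains have range in $H_{m/4}$. Then

$$X_{n_k}-X_1\in H_{m/4}. \tag{4.1}$$

Apply Lemma 3 with $N$ large, and then Lemma 1 with $h=1/(k\nu)$ for a large integer $\nu\ge\rho_k$. We obtain a word $v$ with $|v|\le1/k$ and the following property. For $M\in\mathcal M(k,5)$ and $\|x\|\le4\rho_k$, its path stays within $1/k$ of $x$, and

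$$\|v(x)-x+h\kappa(x)P_mDM(x)^*P_{2m}M(x)\|\le h/k. \tag{4.2}$$

Let $w$ be $v$ repeated $\nu$ times. In block $k$ we use $w$ with a resolution $q$ such that $CB_k/q\le8^{-k}$, where $C$ is the constant of Lemma 2 for $K=k$. Then (1.4) holds.

Now fix a problem satisfying the assumptions. Choose $K\ge1$ such that it has order $K$, $\|\theta\|\le K$ and $\|DM(x)^{-1}\|\le K$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely the following holds for all large $k$: we have $\|X_{n_k}\|\le\rho_k$, and the iterates of block $k$ stay within $2^{-k}$ of the corresponding points on the path of $w$ from $X_{n_k}$.

For such $k$ put $x_0=X_{n_k}$, $x_{i+1}=v(x_i)$ and $u=1+\|x_0-\theta\|\le3\rho_k$. As long as $\|x_i-x_0\|\le u$, (4.2) applies at $x_i$, and since $\kappa\le K^2$ it gives $\|x_{i+1}-x_i\|\le3K^4hu$. For $k\ge3K^4$, induction therefore yields

$$\|x_i-x_0\|\le3K^4u/k,\qquad0\le i\le\nu. \tag{4.3}$$

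Below, $o(1)$ denotes a quantity whose norm tends to zero as $k\to\infty$, uniformly in $i$. By (4.1) and (4.3),

$$\|(I-P_{m/4})(x_i-\theta)\|\le\|(I-P_{m/4})(X_1-\theta)\|+3K^4u/k=o(1)u.$$

Since $M(x_i)=\int_0^1DM(\theta+t(x_i-\theta))(x_i-\theta)\,dt$, A3 gives

$$\|(I-P_{m/2})M(x_i)\|\le2\delta_{m/4}u+o(1)u=o(1)u.$$

A second use of A3 gives, at the point $x_i$,

$$\|DM^*M-P_mDM^*P_{2m}M\|\le\delta_{m/2}\|M\|+2K\|(I-P_{m/2})M\|=o(1)u. \tag{4.4}$$

Moreover $\|Q_sDM(x)e_{l(s)}\|\ge K^{-1}-\delta_{l(s)}-\delta_{l(s)/4}$. So for large $k$,

$$(2K^2)^{-1}\le\kappa(x)\le K^2. \tag{4.5}$$

We have $hu\le3/k$, and hence $\|x_{i+1}-x_i\|^2=o(1)hu$. Taylor's formula, (4.2) and (4.4) now give

$$M(x_{i+1})=\{I-h\kappa(x_i)DM(x_i)DM(x_i)^*\}M(x_i)+o(1)hu.$$

By A2 and (4.5), for large $k$ the operator in braces has norm at most $1-\lambda h$, where $\lambda=(2K^4)^{-1}$.

Put $y_k=\|M(X_{n_k})\|$, so that $u\le1+Ky_k$. Iterating $\nu$ times, we obtain

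$$y_{k+1}\le e^{-\lambda/k}y_k+o(1/k)(1+Ky_k)+K2^{-k}.$$

Lemma C with $a_k=\lambda/k$ gives $y_k\to0$, so $X_{n_k}\to\theta$. Finally, in block $k$,

$$\|X_n-X_{n_k}\|\le3K^4u/k+1/k+2^{-k}\to0 .$$ ∎

**Remark 2.** A3 holds if $|\partial_jM_i(x)|\le b_{|i-j|}$ with $\sum b_r<\infty$. It also holds, in every basis, for $M(x)=\lambda x+C_1\Phi(C_2x)$ with $\lambda$ real, $C_1,C_2$ compact and $D\Phi$ bounded. Assumptions A1 to A3 are preserved when the signs of any set of coordinates $M_i$ are changed.

For linear regression functions, A3 can be replaced by one known constant. Put $\mu(A)=\inf_{\|x\|=1}\|Ax\|$.

**Theorem 2.** *For each $c>0$ there is a sequence of elementary gains satisfying (1.4) with the following property. Let $M(x)=A(x-\theta)$, where $A$ is any bounded operator with $\mu(A)\ge c$. Then $X_n\to\theta$ a.s. and $E\|X_n-\theta\|^2\to0$, for all $\theta$, all $X_1$, and all errors satisfying (1.2).*

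In the next theorem "weakly" refers to the weak operator topology.

**Theorem 3.** *For a set $\mathcal A$ of bounded invertible operators the following are equivalent.*

(a) *Some sequence of compact gains gives $X_n\to\theta$ for all $M(x)=A(x-\theta)$ with $A\in\mathcal A$, all $\theta$ and all $X_1$, when $\xi_n=0$.*

(b) *$\mathcal A$ is covered by countably many weakly closed sets $\mathcal C_k$ such that $\|A^{-1}\|$ is bounded on each $\mathcal A\cap\mathcal C_k$.*

(c) *Some sequence of elementary gains satisfying (1.4) gives the conclusion of Theorem 2 for all $A\in\mathcal A$.*

*Proof of Theorems 2 and 3.* Call a positive function $c(t,A)$ a *cutoff* if, for each $k$ and for $k-1\le t\le k$, it is a continuous function of $(t,P_kAP_k)$ bounded away from zero. We first prove the following assertion.

(∗) *For each cutoff there are elementary gains satisfying (1.4) which give the conclusion of Theorem 2 for every $A$ such that $c(t,A)$ is, for large $t$, a constant not exceeding $\mu(A)$.*

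Put $W(t,A)=I-R_{c(t,A)}(t,A)A$. By Lemma 5(i), Lemma 4 applies on $[k-1,k]$ with $N=K=k$. Let $b_k\ge1$ bound $\|W(t,A)^{\pm1}\|$ on this interval for $\|A\|\le k$, and put $\eta_k=2^{-k}b_k^{-2}$. In block $k$ we use the word of Lemma 4 for $\eta=\eta_k$. Its resolution is chosen so that $C/q\le\eta_k^2$ in Lemma 2 with $K=k$. Then (1.4) holds.

Fix a problem with $A$ as in (∗), and let $k\ge\max\{\|A\|,\|A\theta\|,\sigma\}$. Write $\|\cdot\|_2$ for the mean square norm, and put

$$z_k=W(k-1,A)^{-1}(X_{n_k}-\theta).$$

By Lemmas 2 and 4, for $n_k\le n\le n_{k+1}$ we can write

$$X_n-\theta=W(t_n,A)z_k+r_{k,n},\qquad\big\|\max_n\|r_{k,n}\|\big\|_2\le C_0\eta_kb_k(1+\|z_k\|_2). \tag{4.6}$$

Here $C_0=2+\|\theta\|$, the $t_n\in[k-1,k]$ are nonrandom, and $t_n=k$ at the end of the block. Taking $n=n_{k+1}$, we get

$$\|z_{k+1}-z_k\|_2\le C_02^{-k}(1+\|z_k\|_2).$$

Hence $\|z_k\|_2$ is bounded, and $z_k$ converges a.s. and in mean square to some $z$. Also $\max_n\|r_{k,n}\|\to0$ in both senses. By Lemma 5(ii) and (iii), $W(t,A)$ is bounded in $t$ and tends strongly to zero. So $W(t,A)z\to0$ a.s., and in mean square by dominated convergence. Now (4.6) proves (∗).

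The constant cutoff gives Theorem 2.

*(b) implies (c).* Replacing $\mathcal C_k$ by $(\mathcal C_1\cup\dots\cup\mathcal C_k)\cap\{\|A\|\le k\}$ and discarding empty sets, we may suppose the sets bounded, increasing and nonempty. Choose a nonincreasing sequence $c_k>0$ with $\mu\ge c_k$ on $\mathcal A\cap\mathcal C_k$. Put

$$d_{k,N}(A)=\inf_{B\in\mathcal C_k}\|P_N(A-B)P_N\|.$$

This is nondecreasing in $N$. Since $\mathcal C_k$ is bounded and weakly closed, it vanishes for all $N$ exactly when $A\in\mathcal C_k$. Define $c(0,A)=c_1$ and

$$c(N,A)=\max\Big\{c_N,\ \max_{k\le N}c_k(1-Nd_{k,N}(A))^+\Big\},$$

and interpolate linearly in $t$. This is a cutoff. If $A\in\mathcal A$ and $k$ is the least index with $A\in\mathcal C_k$, then $c(t,A)=c_k\le\mu(A)$ for large $t$. So (∗) gives (c).

*(c) implies (a)* trivially.

*(a) implies (b).* Define

$$R_1(A)=0,\qquad R_{n+1}(A)=(I-G_nA)R_n(A)+G_n. \tag{4.7}$$

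If $X_1=0$ and $\xi_n=0$, then $X_n=R_n(A)A\theta$. So $R_n(A)\to A^{-1}$ strongly for $A\in\mathcal A$. By the uniform boundedness principle the sets

$$\mathcal C_k=\{A:\|A\|\le k,\ \sup_n\|R_n(A)\|\le k\}$$

cover $\mathcal A$, and $\|A^{-1}\|\le k$ on $\mathcal A\cap\mathcal C_k$. If $A_i\to A$ weakly and boundedly, compactness of $G_n$ gives $G_nA_i\to G_nA$ strongly. Hence $R_n(A_i)\to R_n(A)$ strongly. The weak topology is metrizable on bounded sets, so $\mathcal C_k$ is weakly closed. ∎

**Remark 3.** The last argument needs only that each $R_n$ is weakly continuous on bounded sets and that $R_n(A)\to A^{-1}$ strongly. It therefore applies to any convergent linear method of solving $Ax=b$ whose $n$-th approximation depends continuously on finitely many exact entries of $A$. Every class solved by such a method is also solved, under noise, by an RM process with prescribed gains.

**Theorem 4.** (i) *If $\dim H=\infty$, no sequence of bounded gains gives $X_n\to\theta$ for all $M(x)=A(x-\theta)$ with $A$ bounded and invertible, even when $X_1=0$ and $\xi_n=0$.*

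(ii) *If $H=\mathbb R^d$ and the errors are independent standard normal vectors, no sequence of gains gives $X_n\to0$ in probability from every $X_1$ for both $M(x)=x$ and $M(x)=-x$.*

*Proof.* (i) Suppose that such gains exist. With $R_n$ as in (4.7), $R_n(A)\to A^{-1}$ strongly for every invertible $A$. Put

$$\mathcal C_k=\{A:\|A\|\le1,\ \sup_n\|R_n(A)\|\le k\}.$$

Multiplication is strongly continuous on bounded sets. So if $A_i\in\mathcal C_k$ and either $A_i\to A$ or $A_i^*\to A^*$ strongly, then $A\in\mathcal C_k$.

The orthogonal group is a Polish space in the strong topology, and it is covered by the $\mathcal C_k$. By Baire's theorem there are $k$, $N$ and an orthogonal $U_0$ such that $U_0(I_{H_N}\oplus U)\in\mathcal C_k$ for every orthogonal $U$ on $H_N^\perp$. An isometry agrees with some orthogonal operator on any given finite-dimensional subspace. Passing to strong limits, we see that the same inclusion holds for every isometry $U$.

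We now use a dilation, as in Halmos [5]. Let $\{f_j\}$ be an orthonormal basis of $H_N^\perp$ and let $0<\varepsilon<1/k$. Define isometries $U_i$ by

$$U_if_j=\varepsilon f_j+\sqrt{1-\varepsilon^2}\,f_{j+i}\quad(j\le i),\qquad U_if_j=f_{j+i}\quad(j>i).$$

Then $U_i^*f_j=\varepsilon f_j$ for $j\le i$, so $U_i^*\to\varepsilon I$ strongly. Hence the invertible operator $A=U_0(I\oplus\varepsilon I)$ belongs to $\mathcal C_k$. This gives $1/\varepsilon=\|A^{-1}\|\le k$, a contradiction.

(ii) Suppose that such gains exist, and take $X_1$ standard normal and independent of the errors. Then $X_n$ is centered normal and still tends to zero in probability. So the covariance matrices for $M(x)=\pm x$ tend to zero. They satisfy $\Sigma_1^\pm=I$ and

$$\Sigma_{n+1}^\pm=S_n^\pm+G_nG_n^*,\qquad S_n^\pm=(I\mp G_n)\Sigma_n^\pm(I\mp G_n)^*.$$

They are positive definite by induction, since $G_n^*$ and $(I\mp G_n)^*$ have no common null vector. Moreover $G_n\to0$ and $S_n^\pm\to0$.

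For large $n$ we have $4d\|G_n\|^2\le1$ and $0<S_n^\pm\le(4d)^{-1}I$. Therefore

$$\log\det\Sigma^\pm_{n+1}-\log\det S_n^\pm=\log\det\{I+G_n^*(S_n^\pm)^{-1}G_n\}\ge\log(1+4d\|G_n\|^2)\ge2d\|G_n\|^2.$$

The power series of the logarithm gives

$$\log\det S_n^\pm-\log\det\Sigma_n^\pm=2\log\det(I\mp G_n)\ge\mp2\operatorname{tr}G_n-2d\|G_n\|^2.$$

Adding these four inequalities shows that the positive numbers $\det\Sigma_n^+\det\Sigma_n^-$ are eventually nondecreasing. This contradicts $\Sigma_n^\pm\to0$. ∎

**Remark 4.** The theorems give no rate, and the blocks in our construction are very long. No rate can be uniform over a class containing all orthogonal operators. Indeed, for any gains put $\Phi_n(A)=(I-G_nA)\cdots(I-G_1A)$. The two limits used in the proof of Theorem 4(i), taken with $N=0$ and $\varepsilon=0$, give

$$\sup_{U\text{ orthogonal}}\langle\Phi_n(U)x,x\rangle\ge\langle\Phi_n(0)x,x\rangle=\|x\|^2\qquad\text{for all }n\text{ and }x.$$

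We do not know whether, for nonlinear $M$, A3 can be replaced by a known bound on $\|DM(x)^{-1}\|$, as it can for linear $M$.

## References

[1] Agrachev, A., Baryshnikov, Yu. and Sarychev, A.: Ensemble controllability by Lie algebraic methods. arXiv:1603.07133 (2016).

[2] Ben-Artzi, J., Colbrook, M.J., Hansen, A.C., Nevanlinna, O. and Seidel, M.: Computing spectra – on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280.

[3] Crauel, H., Damm, T. and Ilchmann, A.: Stabilization of linear systems by rotation. *J. Differential Equations*, **234** (2007), 412–438.

[4] Derman, C. and Sacks, J.: On Dvoretzky's stochastic approximation theorem. *Ann. Math. Statist.*, **30** (1959), 601–606.

[5] Halmos, P.R.: Normal dilations and extensions of operators. *Summa Brasil. Math.*, **2** (1950), 125–134.

[6] Halmos, P.R.: Commutators of operators, II. *Amer. J. Math.*, **76** (1954), 191–198.

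[7] Karandikar, R.L. and Rao, B.V.: Stochastic approximation in infinite dimensions. arXiv:2402.17258 (2024).

[8] Li, J.-S. and Khaneja, N.: Ensemble control of Bloch equations. *IEEE Trans. Automat. Control*, **54** (2009), 528–536.

[9] Liu, S.D., Chen, S. and Zhang, S.: The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *J. Mach. Learn. Res.*, **26** (2025).

[10] Mauhart, M. and Michor, P.W.: Commutators of flows and fields. *Arch. Math. (Brno)*, **28** (1992), 229–236.

[11] Meerkov, S.M.: Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control*, **25** (1980), 755–762.

[12] Plastock, R.: Homeomorphisms between Banach spaces. *Trans. Amer. Math. Soc.*, **200** (1974), 169–183.

[13] Robbins, H. and Monro, S.: A stochastic approximation method. *Ann. Math. Statist.*, **22** (1951), 400–407.

[14] Ruppert, D.: A Newton–Raphson version of the multivariate Robbins–Monro procedure. *Ann. Statist.*, **13** (1985), 236–245.

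[15] Shugart, H. and Altschuler, J.M.: Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423 (2025).

[16] Venter, J.H.: On Dvoretzky stochastic approximation theorems. *Ann. Math. Statist.*, **37** (1966), 1534–1544.

[17] Walk, H. and Zsidó, L.: Convergence of the Robbins–Monro method for linear problems in a Banach space. *J. Math. Anal. Appl.*, **139** (1989), 152–177.

[18] Watanabe, M.: On fundamental lemmas developed for stochastic approximation processes. Department of Applied Mathematics, Fukuoka University (2003).
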